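# Minimal infeasible sets of steep separable constraints: a dimension-free bound and matching examples

Claude

*Autonomous unpublished manuscript*

**Abstract** An irreducible infeasible system of convex constraints in $n$ integer variables has at most $2^n$ members. We determine how far this bound can be lowered for separable constraints $\sum_j g_j(x_j)\le t$ whose summands are nonnegative and convex on the integers and satisfy a unit growth condition, which we call steepness. For $t\ge 6$ such a system has at most $(1+1/t)4^t$ members, whatever the number of variables. Examples match this bound within a factor $2(1+1/t)$ for every such $t$, and within a factor $1+o(1)$ along a sequence of values of $t$. In particular, for balls of radius $\rho$ in the $\ell_p$ norm, $1\le p<\infty$, the role of the dimension in the theorem of Doignon, Bell and Scarf is taken by $(2\rho)^p$. Further examples show that the bound $2^{t+1}$ of Alon, Jin and Sudakov for Hamming balls fails by an exponential factor for Euclidean balls with integer centres and squared radius at most $t$, and that separability cannot be dropped.

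**Keywords** Infeasibility · Convex integer programming · Separable constraints · Helly number

## 1 Introduction

Our subject is the separable convex integer program

$$\text{minimize } G_0(x) \tag{1}$$

$$\text{subject to: } G_i(x)=\sum_{j=1}^n g_{ij}(x_j)\le t_i,\quad i\in J=\{1,\dots,m\},\quad x\in\mathbb Z^n, \tag{2}$$

where each summand $g=g_{ij}$ is convex and satisfies, for all integers $k$,

$$g(k)\ge0,\qquad g(k)+g(k+1)\ge1,\qquad \max\{g(k-1),g(k+1)\}\ge g(k)+1. \tag{3}$$

Every convex integer valued function whose minimum over $\mathbb Z$ is zero and is attained only once satisfies (3). After scaling, every $\ell_p$ ball with $1\le p<\infty$ and an arbitrary real centre is also a constraint of this kind.

A system is an *irreducible infeasible set* (IIS) if it has no integer solution while each of its proper subsystems has one. Such sets are used to explain why a model is infeasible [8,9]. Doignon [7] proved that an IIS of convex constraints has at most $2^n$ members, and Bell [5] and Scarf [11] found the same bound for linear inequalities. Quantitative versions, which count integer solutions, are given in [4,6].

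Obuchowska [10] proved the bound $2^n$ for her class of $\mathcal Q$-functions. This class contains the sums $\sum_j h_j(p_j(x))$, where the $h_j$ are convex and nondecreasing and the $p_j$ are convex, integer valued and bounded below. In [10] the discreteness of the values of $p_j$ is used to show that minima are attained. It also provides a unit in which to measure the right-hand side of a constraint, and so raises the question of whether this measure can replace $n$.

The closest earlier result that we know is due to Alon, Jin and Sudakov [2]. They proved that, for $n>t$, the largest minimal family of Hamming balls of radius $t$ in $\{0,1\}^n$ with empty intersection has exactly $2^{t+1}$ members. Their algebraic argument needs only one point for each ball, lying outside that ball and inside all the others. For system (2) this information gives no bound at all. Indeed, for unit vectors $e_i$, the ball $\|x+e_i\|_2^2\le2$ omits $e_i$ and contains every other $e_l$. The dimension-free Helly theorem of [1] is of a different nature, since it concerns approximate real solutions. We are not aware of an earlier bound independent of $n$ for integer points in Euclidean balls.

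Section 2 contains the auxiliary results. The main tool is an integer point that maximizes an exponentially weighted count of nearby points. This choice is similar in spirit to the selection of a spread subfamily in work on the sunflower lemma [3].

In Sect. 3 we prove that an IIS of the form (2), with all $t_i\le t$ and $t\ge6$, has at most $(1+1/t)4^t$ members. We then construct examples showing how little can be improved. The base 4 is optimal, even for weighted $\ell_1$ balls with integer centres, and the leading constant 1 is optimal for the whole class. For integer valued summands with a unique integer zero, we show that the optimal base lies between $16/(3\sqrt3)=3.079\ldots$ and 4. We do not determine it for that subclass.

## 2 Auxiliary results

We write $\|x\|$ for the $\ell_1$ norm and $\mathbf 1_S$ for the indicator vector of a set $S$ of coordinates.

**Definition 1** A convex function $g:\mathbb R\to\mathbb R$ is *steep* if it satisfies (3) for all $k\in\mathbb Z$. A function $G(x)=\sum_{j=1}^n g_j(x_j)$ in which all $n$ summands are steep is a *steep sum*. The inequality $G(x)\le t$ is then a *steep constraint of level $t$*.

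Some normalization such as (3) is unavoidable, because otherwise the level could be lowered by rescaling the constraint.

**Lemma 1** *The following functions are steep:*

1. *$g(x)=2^{p-1}|x-c|^p$, where $c\in\mathbb R$ and $1\le p<\infty$;*
2. *$g(x)=h(q(x))$, where $q$ is convex and integer valued, its minimum over $\mathbb Z$ is zero and is attained at one integer only, and $h$ is convex and nondecreasing with $h(0)=0$, $h(1)\ge1$.*

*Proof* In both cases $g$ is convex and is nonnegative on $\mathbb Z$.

In case 1 we have $|k-c|+|k+1-c|\ge1$, so convexity of $u^p$ gives $g(k)+g(k+1)\ge1$. One of $k\pm1$ is at distance $|k-c|+1$ from $c$, and $(u+1)^p-u^p\ge1$ for $u\ge0$. This gives the last condition in (3).

In case 2 one of $q(k),q(k+1)$ is at least 1. A unit step away from the minimizer increases $q$ by at least 1. Both remaining conditions follow, since $h(u+1)-h(u)\ge1$ for $u\ge0$. □

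**Lemma 2** *Let $g$ be steep. Then*

$$|x-y|\le g(x)+g(y)\qquad\text{for all }x,y\in\mathbb Z. \tag{4}$$

*Moreover, for each $z\in\mathbb Z$ there is a sign $\sigma\in\{-1,1\}$ such that, for all $x\in\mathbb Z$,*

$$|x-z|\le g(x)-g(z)+\begin{cases}2g(z)&\text{if }\sigma(x-z)>0,\\ 0&\text{otherwise.}\end{cases} \tag{5}$$

*Proof* We prove (4) by induction on $y-x\ge0$. The cases $y-x=0,1$ are contained in (3). Let $y-x\ge2$ and apply the last condition of (3) at $k=x+1$. Either $g(x)\ge g(x+1)+1$, or $g(x+2)\ge g(x+1)+1$. In the second case convexity gives $g(y)\ge g(y-1)+1$. In either case (4) follows from the inequality for a closer pair.

For (5), choose $\sigma$ with $g(z-\sigma)\ge g(z)+1$. By convexity, $g(x)-g(z)\ge|x-z|$ whenever $\sigma(x-z)\le0$. For the other $x$, inequality (5) is (4). □

By (4), two integer solutions of a steep constraint of level $t$ are at distance at most $2t$. In particular, such a constraint has finitely many integer solutions.

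For a finite nonempty set $V\subset\mathbb Z^n$ and $0\le\delta\le1$, define, with $0^0=1$,

$$F(z,\delta)=\sum_{x\in V}\delta^{\|x-z\|},\qquad M(\delta)=\max_{z\in\mathbb Z^n}F(z,\delta).$$

Projecting $z$ onto the smallest box containing $V$ increases none of the distances $\|x-z\|$. Hence $M$ is the maximum of finitely many polynomials. It is continuous and piecewise polynomial, and

$$M(0)=1,\qquad M(1)=|V|.$$

Call $\delta\in(0,1)$ *regular* if $M$ is differentiable at $\delta$. All but finitely many $\delta$ are regular.

**Lemma 3** *Let $\delta$ be regular, let $z\in\mathbb Z^n$ maximize $F(\cdot,\delta)$, and put*

$$w_x=\delta^{\|x-z\|},\qquad A=\frac{\delta M(\delta)}{1+\delta}.$$

*Then*

$$\delta M'(\delta)=\sum_{x\in V}w_x\|x-z\|, \tag{6}$$

*and for every coordinate $j$ and sign $\sigma$,*

$$\sum_{x\in V:\ \sigma(x_j-z_j)>0}w_x\le A. \tag{7}$$

*Proof* The function $M-F(z,\cdot)$ is nonnegative and vanishes at $\delta$. Its derivative therefore vanishes there, which is (6).

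Let $a$ be the left side of (7). Replacing $z$ by $z+\sigma e_j$ decreases by 1 the distance to each point counted in $a$, and increases all other distances by 1. By maximality,

$$a/\delta+(M(\delta)-a)\delta\le M(\delta).$$

Since $\delta<1$, this rearranges to $a\le A$. □

The next lemma shows that a steep constraint separating $z$ from enough of the weight forces that weight to lie close to $z$.

**Lemma 4** *In the notation of Lemma 3, let $G$ be a steep sum, $\tau\in\mathbb R$ and $V'\subseteq V$. Suppose that $G(z)\ge\tau$, that $G(x)\le\tau$ for all $x\in V'$, and that $W=\sum_{x\in V'}w_x\ge2A$. Then*

$$\sum_{x\in V'}w_x\|x-z\|\le2\tau A.$$

*Proof* Apply (5) to $g_j$, $z_j$ and $x_j$, multiply by $w_x$, and sum over $x\in V'$ and over $j$. By (7), the term $2g_j(z_j)\ge0$ receives total weight at most $A$. Thus

$$\begin{aligned}\sum_{x\in V'}w_x\|x-z\|&\le W(\tau-G(z))+2A\,G(z)\\&=2\tau A-(W-2A)(G(z)-\tau)\le2\tau A.\qquad\square\end{aligned}$$

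We shall use the following observation to build large irreducible systems.

**Lemma 5** *Suppose that a finite system has a finite nonempty set $V$ of integer solutions. For each $v\in V$, add a constraint that is violated by $v$ and satisfied by $V\setminus\{v\}$. Then the enlarged system is infeasible, and each of its IISs has at least $|V|$ members.*

*Proof* Every point of $V$ is now excluded. A subsystem that omits the constraint added for $v$ is satisfied by $v$. □

## 3 A dimension-free form of the Theorem of Bell and Scarf and its limits

We begin with systems that become infeasible when their inequalities are made strict. Here the argument gives an exact bound.

**Theorem 1** *Let $G_i$, $i\in J$, be steep sums and let $t_i\le t$. If the system $G_i(x)<t_i$, $i\in J$, has no integer solution, then the system $G_i(x)\le t_i$, $i\in J$, has at most $4^t$ integer solutions. The bound is attained whenever $2t$ is an integer between $0$ and $n$.*

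*Proof* Let $V$ be the set of integer solutions. It is finite, and we may assume that it is nonempty. Take a regular $\delta$ and a maximizer $z$. By hypothesis, $G_i(z)\ge t_i$ for some $i$. Since $M(\delta)\ge2A$, Lemma 4 applies with $V'=V$. Together with (6) it gives

$$\frac{M'(\delta)}{M(\delta)}\le\frac{2t}{1+\delta}.$$

Integrating over $[0,1]$ yields $\ln|V|\le2t\ln2$.

Equality holds for the single constraint $\sum_{j\le2t}|x_j-\tfrac12|+\sum_{j>2t}|x_j|\le t$. □

For an IIS we apply the same argument to points that each violate one constraint. The constraint violated by $z$ then misses one of these points, whose contribution has to be estimated separately.

**Theorem 2** *Let $t\ge6$. In any number of variables, an IIS consisting of steep constraints of level at most $t$ has at most*

$$\left(1+\frac1t\right)4^t$$

*members.*

*Proof* Put $d=2t\ge12$, and let the IIS be $G_i(x)\le t_i$, $i=1,\dots,m$. We may assume that $m\ge3$. For each $i$, choose an integer point $x^i$ satisfying all constraints except the $i$th. It necessarily violates the $i$th, so these points are distinct. Let $V=\{x^1,\dots,x^m\}$.

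Any two points of $V$ satisfy a common constraint, so by (4) their distance is at most $d$. Evaluating $F$ at a point of $V$ gives

$$M(\delta)\ge m\delta^d. \tag{8}$$

Set

$$R(\delta)=M(\delta)(1+\delta)^{-d},\qquad \delta_0=1-d^{-3}.$$

We first note that

$$(1-\delta)(1+\delta)^{d-1}\ge1\qquad\text{for }0\le\delta\le\delta_0. \tag{9}$$

The logarithm of the left side is concave, so it suffices to check the endpoints. At $0$ the left side equals 1. At $\delta_0$, by Bernoulli's inequality, it is at least $d^{-3}2^{d-1}\bigl(1-\frac1{2d^2}\bigr)$, which exceeds 1 for $d\ge12$.

Let $\delta<\delta_0$ be regular, with $R(\delta)\ge1$, and let $z$ be a maximizer. Since the system is infeasible, $G_i(z)>t_i$ for some $i$. By (9),

$$w_{x^i}\le1\le\frac{1-\delta}{1+\delta}M(\delta)=M(\delta)-2A.$$

Hence Lemma 4 applies to $G_i$ with $\tau=t_i$ and $V'=V\setminus\{x^i\}$. Writing $r=\|x^i-z\|$, we obtain from (6)

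$$\delta M'(\delta)\le dA+r\delta^r,$$

and therefore

$$R'(\delta)\le r\delta^{r-1}(1+\delta)^{-d}.$$

For every integer $r\ge0$ we have $r\delta^{r-1}\le1$ when $\delta\le\frac12$. We also have $r\delta^{r-1}\le\sum_{k=0}^{r-1}\delta^k\le1/(1-\delta)$. Thus, at every regular $\delta<\delta_0$ with $R(\delta)\ge1$,

$$R'(\delta)\le\begin{cases}(1+\delta)^{-d}&\text{if }\delta\le\frac12,\\[2pt] (2/3)^d/(1-\delta)&\text{if }\delta>\frac12.\end{cases}$$

Since $R(0)=1$, there is a last point of $[0,\delta_0]$ at which $R\le1$. Integrating from that point to $\delta_0$ gives

$$R(\delta_0)\le1+\frac1{d-1}+\left(\frac23\right)^d\ln\frac{d^3}2\le1+\frac7{4d}.$$

For the last step, the functions $d/(d-1)$ and $d(2/3)^d\ln(d^3/2)$ decrease for $d\ge12$, and at $d=12$ they are less than $1.1$ and $0.63$, respectively.

Finally, $\delta_0^d\ge1-d^{-2}$. By (8),

$$m\le\delta_0^{-d}\,2^dR(\delta_0)\le\frac{1+7/(4d)}{1-d^{-2}}\,2^d\le\left(1+\frac2d\right)2^d,$$

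where the last inequality holds because $1/d+2/d^2\le1/4$. □

The matching example adapts to balls the classical system that cuts off the vertices of a cube one at a time.

**Theorem 3** *Let $1\le p<\infty$, let $1\le N\le n$ be integers, and let $(2\rho)^p>N$. Then there are $2^N$ balls of radius $\rho$ in the $\ell_p$ norm that form an IIS in $\mathbb Z^n$. Consequently, for every $t>N/2$ there is an IIS of $2^N$ steep constraints of level $t$.*

*Proof* For $\varepsilon>0$ put $\alpha=(\frac12+\varepsilon)^p$ and $\beta=|\frac12-\varepsilon|^p$, so that $\beta<\alpha$. The quantity $(N-1)\alpha+\beta$ is continuous and unbounded in $\varepsilon$, and tends to $N2^{-p}$ as $\varepsilon\to0$. Choose $\varepsilon$ so that it equals $\rho^p$.

For $v\in\{0,1\}^N$ define a centre $c^v$ by

$$c^v_j=\tfrac12+\varepsilon(1-2v_j)\quad(j\le N),\qquad c^v_j=0\quad(j>N).$$

Given $x\in\mathbb Z^n$, define $v_j=0$ if $x_j\le0$ and $v_j=1$ otherwise, for $j\le N$. Then $\|x-c^v\|_p^p\ge N\alpha>\rho^p$, so the balls have no common integer point.

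On the other hand, for distinct $u,v\in\{0,1\}^N$,

$$\|(u,0)-c^v\|_p^p\le(N-1)\alpha+\beta=\rho^p.$$

Thus $(u,0)$ lies in every ball except the one centred at $c^u$, and the system is irreducible. By Lemma 1, each ball is a steep constraint of level $(2\rho)^p/2$. □

Taking $N=\lceil2t\rceil-1$ shows that Theorem 2 is within a factor $2(1+1/t)$ of the truth for every $t\ge6$. For $2t=N+1/N$, the ratio of the two bounds tends to 1 as $N\to\infty$. The same conclusions hold within the class of $\mathcal Q$-functions of [10]. Indeed, a small rational $\varepsilon$ keeps the level below $t$, and each summand is then a convex nondecreasing function of an expression $|ax_j-b|$ with integers $a,b$.

**Corollary 1** *Let $1\le p<\infty$, $D=(2\rho)^p\ge12$ and $n\ge\lceil D\rceil-1$. The largest cardinality $H$ of an IIS in $\mathbb Z^n$ formed by $\ell_p$ balls of radius at most $\rho$, with arbitrary real centres, satisfies*

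$$2^{\lceil D\rceil-1}\le H\le\left(1+\frac2D\right)2^D.$$

*In particular, for Euclidean balls $H=\Theta(16^{\rho^2})$, uniformly in this range of $n$.*

*Proof* Combine Lemma 1 with Theorems 2 and 3. □

The bound $2^n-1$ for optimization problems [10, Theorem 6] has a similar counterpart.

**Corollary 2** *Suppose that $G_0,\dots,G_m$ are steep sums and that problem* (1)–(2) *is feasible, with optimal value $t_0$. Let $t\ge\max\{6,t_0,\dots,t_m\}$. Then some subsystem of* (2) *with at most $(1+1/t)4^t-1$ constraints gives the same optimal value.*

*Proof* Each sublevel set of $G_0$ contains finitely many integer points. Hence the optimum is attained, and there is $t'<t_0$ such that $G_0(x)<t_0$ and $G_0(x)\le t'$ have the same integer solutions.

Adding $G_0(x)\le t'$ to (2) makes the system infeasible, and every IIS of the enlarged system contains the added constraint. Apply Theorem 2 to one such IIS and remove that constraint. □

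The balls in Theorem 3 are centred near half-integer points when $(2\rho)^p$ is close to $N$. One might expect integer centres to restore the bound $2^{t+1}$ for Hamming balls. The next theorem shows that they do not. All three classes in it consist of steep constraints, by part 2 of Lemma 1, so Theorem 2 applies to them.

**Theorem 4** *Consider constraints with integer centres $a$ and right-hand sides $\tau\le t$, of one of the following types:*

1. *$\sum_j\omega_j|x_j-a_j|\le\tau$, with rational weights $\omega_j\ge1$;*
2. *$\sum_j\omega_j|x_j-a_j|\le\tau$, with weights $\omega_j\in\{1,2\}$;*
3. *$\sum_j(x_j-a_j)^2\le\tau$.*

*As $t\to\infty$, each type admits an IIS in at most $2t$ variables with at least $\gamma^{\,t-O(\sqrt t\log t)}$ members, where, respectively,*

$$\gamma=4,\qquad\gamma=\frac{16}{3\sqrt3}=3.079\ldots,\qquad\gamma=\left(\frac{8^8}{7^7}\right)^{1/4}=2.124\ldots.$$

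*Proof* Put $\lambda=2,4,8$ in the three cases. Let $\varphi(u)=|u|$ in the first two cases and $\varphi(u)=u^2$ in the third. For positive integers $r,k$ set

$$b=2k-1,\qquad s=rb,\qquad n=\lambda s,$$

and split the $n$ coordinates into $b$ blocks of size $\lambda r$. We start with the constraint

$$\sum_j\varphi(x_j)\le s \tag{10}$$

and, for every union $U$ of $k$ blocks, the constraint

$$\sum_{j\in U}\varphi(x_j-1)+\sum_{j\notin U}\varphi(x_j)\le(k\lambda-1)r. \tag{11}$$

Let $V$ be the set of integer solutions of (10)–(11). Every 0–1 vector with exactly $r$ ones in each block satisfies all these constraints with equality. Hence

$$|V|\ge\binom{\lambda r}{r}^b\ge\left(\frac{\lambda^\lambda}{(\lambda-1)^{\lambda-1}}\right)^s(\lambda r+1)^{-b}. \tag{12}$$

The second inequality holds because $r$ is a most likely value of the binomial distribution with parameters $\lambda r$ and $1/\lambda$.

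We claim that every $x\in V$ is a 0–1 vector with exactly $s$ ones. Write $P=\sum_j\varphi(x_j)$ and $Q=\sum_j\varphi(x_j-1)$. Then $P+Q\ge n$, with equality only for 0–1 vectors. Averaging (11) over $U$ and multiplying by $b$ gives

$$kQ+(k-1)P\le kn-s.$$

Together with (10), this implies

$$0\le k(P+Q-n)\le P-s\le0,$$

which proves the claim.

For each $\mathbf 1_S\in V$ add, in the respective cases, the constraint

$$\|x\|+\frac1s\sum_{j\in S}|x_j|\le s+1-\frac1s,$$

$$\|x\|+\sum_{j\in S}|x_j|\le2s-1,$$

$$\|x+\mathbf 1_S\|_2^2\le4s-2.$$

On $V$, each of these is equivalent to $\sum_{j\in S}x_j\le s-1$, and so it excludes exactly $\mathbf 1_S$. Lemma 5 provides an IIS with at least $|V|$ members. All its constraints are of the required type, with right-hand sides at most $k\lambda r=\lambda(s+r)/2$.

For large $t$ take $r=\lfloor\sqrt t\rfloor$ and $k=\lfloor t/(\lambda r)\rfloor$. Then the right-hand sides are at most $t$, and

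$$n\le2t,\qquad s=2t/\lambda-O(\sqrt t),\qquad b=O(\sqrt t).$$

Now (12) gives the assertion with $\gamma=\bigl(\lambda^\lambda/(\lambda-1)^{\lambda-1}\bigr)^{2/\lambda}$. □

Thus the optimal base for the first type is exactly 4. For the other two types it is greater than 2 and at most 4, and its value remains open.

Quadratic forms with integer matrices are among the examples of integer valued functions in [10]. Our last theorem shows that the dimension-free bound does not extend to them. This is so even when all constraints share one matrix whose eigenvalues are at least 1.

**Theorem 5** *Let $r\ge1$ and $n\ge3r-1$ be integers, and let $B$ be the $n\times n$ matrix with diagonal entries 2 and all other entries 1. There is an IIS of at least $\binom{n+1}{r}$ constraints of the form*

$$\langle x-a,B(x-a)\rangle\le\tau,\qquad a\in\mathbb Z^n,\quad\tau\le6r-2.$$

*Proof* Identify $x\in\mathbb Z^n$ with $y=(x,\,r-\sum_jx_j)$. This is a bijection onto the points of $\mathbb Z^{n+1}$ with coordinate sum $r$, and it turns $\langle x-x',B(x-x')\rangle$ into $\|y-y'\|_2^2$. Write $y(T)=\sum_{j\in T}y_j$.

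For every $r$-element set $T$ of coordinates impose $\|y-\mathbf 1_T\|_2^2\le2r$, that is,

$$\|y\|_2^2\le r+2y(T).$$

Let $y$ be a solution and let $T$ index its $r$ smallest coordinates. If $y(T)\ge1$, then each of the remaining $n+1-r\ge r$ coordinates is at least 1, so the coordinate sum exceeds $r$. Hence $y(T)\le0$ and $\sum_jy_j^2\le r=\sum_jy_j$. It follows that $y$ is a 0–1 vector with $r$ ones. Conversely, all such vectors are solutions.

For each solution $\mathbf 1_S$, choose a set $U$ of $2r$ coordinates disjoint from $S$ and add the constraint

$$\|y-\mathbf 1_U+\mathbf 1_S\|_2^2\le6r-2.$$

Its centre has coordinate sum $r$. On the solutions above, its left side equals $4r-2y(U)+2y(S)$. This is $6r$ at $\mathbf 1_S$ and at most $6r-2$ at every other solution. Lemma 5 completes the proof. □

*Remark* Theorem 5 of [10] concerns the number of necessary constraints in systems that may be feasible. It has no dimension-free counterpart for steep constraints. The $n$ constraints

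$$\|x\|+|x_l|\le1,\qquad l=1,\dots,n,$$

are steep of level 1 and have the origin as their only integer solution. All of them are necessary, since deleting the $l$th admits $\pm e_l$. Minimizing $\sum_jx_j$ over the same system shows that the assumption on the objective function in Corollary 2 cannot be omitted.
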